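# The Price of Group Size in Online $k$-Way Matching with Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the competitive ratio of $k$-way min-cost perfect matching with linear delays ($k$-MPMD) grows with the group size $k$. The known upper bounds are at least linear in $k$. We determine the dependence on $k$, up to polylogarithmic factors, for two standard group costs. The metric space is known in advance and has $n$ points and aspect ratio $\Delta$. The adversary is oblivious.

If a group pays the sum of its pairwise distances, there is a randomized $O(\log^{14}(nk\Delta))$-competitive algorithm. Already on uniform metrics with at most $k$ points, the randomized ratio can be $\Omega(\log k)$ and the deterministic ratio $\Omega(\sqrt k)$. If a group pays its diameter, there is a randomized $O(\sqrt k\log^{13}(nk\Delta))$-competitive algorithm, and no algorithm beats $\sqrt k/2$ on the uniform metric with $k$ points. The upper bounds use the minimax theorem, and we make no claim about running time.

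## 1 Introduction

A chess server has to find one opponent for each player. A battle-royale server has to find ninety-nine. Both trade the quality of a match against the time spent in the queue, but a large lobby brings a new difficulty. When a single seat is empty, everybody else in the lobby waits. The seat must be filled quickly, and the player who fills it may soon be needed elsewhere.

Melnyk, Wang and Wattenhofer [1] modeled this task as the $k$-MPMD problem. They obtained an $O(\log n)$-competitive algorithm for every fixed $k$ on their class of $H$-metrics, and they raised the problem of minimizing the influence of $k$. Their ratio is $O(k^5\log n)$, as spelled out in [2]. The best published dependence on $k$ that we know of is due to Ahmadian, Chawla, Kumar, Purohit and Zhang [3]. For $m$ requests, they achieve $O(k\log m)$ when a group pays the sum of its pairwise distances, and $O(k^2\log m)$ when it pays its diameter.

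We show that a linear dependence on $k$ is not necessary, and that the two costs behave very differently. Write $\Lambda=\log(nk\Delta)$.

| Group cost | Deterministic upper bound [3] | Our randomized upper bound | Our lower bounds |
|---|---|---|---|
| Sum of pairs | $O(k\log m)$ | $O(\Lambda^{14})$ | $\Omega(\log k)$ randomized, $\Omega(\sqrt k)$ deterministic |
| Diameter | $O(k^2\log m)$ | $O(\sqrt k\,\Lambda^{13})$ | $\sqrt k/2$ randomized |

The lower bounds use $n\le k$ and $\Delta=1$. For the sum of pairs, randomization therefore reduces a polynomial dependence on $k$ to a polylogarithmic one. Unlike the algorithms of [3], ours need a known finite metric, and their guarantees depend on its aspect ratio. They are an improvement once $k$ exceeds a fixed power of $\log(n\Delta)$.

For large $k$, spare players act like servers that must be sent to nearly full lobbies. Server algorithms do not apply directly, because waiting costs are not convex: a lobby that lacks one player costs about as much as a lobby that lacks ten. An algorithm should therefore concentrate its mistakes in few lobbies. Ours moves players in blocks, whose sizes follow those of a hidden flow derived from the offline solution.

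Section 3 defines the problem, and Section 4 proves the lower bounds. In Section 5 we introduce a game on residues modulo $k$ and reduce both matching problems to it. Section 6 gives an algorithm for this game, which is analyzed in Appendix A.

## 2 Related Work

Emek, Kutten and Wattenhofer [4] introduced matching with delays for $k=2$. Azar, Chiplunkar and Kaplan [5] reached the ratio $O(\log n)$, and Ashlagi et al. [6] proved a lower bound of $\Omega(\log n/\log\log n)$. For general $k$, besides [1, 3], Kakimura and Nakayoshi [2] gave a deterministic $O(mk^2)$-competitive algorithm on $H$-metrics. We take from [1, 5] the idea of counting, modulo $k$, the requests below each edge of a tree.

Our remaining tools come from work on the $k$-server problem. Non-convex costs appear in the allocation problem of Coté, Meyerson and Poplawski [7] and in the metric allocation problem of Bansal and Coester [8]. Bansal, Buchbinder, Mądry and Naor [9] showed that a natural relaxation of the allocation problem has a large integrality gap. Our blocks address the same kind of obstacle. We use the online rounding procedure of [9] as a black box. The shifted entropy in Lemma 3 is the potential used by Bubeck et al. [10].

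The strategy of passing to a known input distribution, and then following the posterior distribution of the offline solution, is not ours. It is developed by Kesselheim, Molinaro, Patton and Singla [11], and it is also used for the generalized $k$-server problem in [12]. Theorem 2 adapts the classical paging lower bounds [13, 14].

## 3 The $k$-MPMD Problem

We are given an integer $k\ge2$ and a metric space $(V,d)$ with $n\ge2$ points. Its aspect ratio $\Delta$ is the largest distance divided by the smallest positive one. Finitely many requests arrive over time at points of $V$, and their number is a multiple of $k$. At any time, an algorithm may irrevocably match $k$ open requests into a group. All requests must be matched eventually.

The *time cost* is the total time that requests spend open. The *space cost* of a group with locations $S=(v_1,\dots,v_k)$ is one of
$$\mathrm{sum}(S)=\sum_{i<j}d(v_i,v_j),\qquad \mathrm{diam}(S)=\max_{i,j}d(v_i,v_j).$$
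An algorithm is $C$-competitive if, on every fixed input, its expected total cost is at most $C$ times the cost of the offline optimum $\mathcal{OPT}$. Logarithms are binary.

## 4 Impossibility Results

**Theorem 1.** *For the diameter cost on the uniform metric with $k$ points, every randomized algorithm has competitive ratio at least $\sqrt k/2$.*

*Proof.* Let all distances be $1$. At time $0$, one request arrives at each point. With probability $1/\sqrt k$, another $k-1$ requests arrive at each point at time $1/\sqrt k$. The optimum pays at most $1$ without this second wave, and at most $\sqrt k$ with it. Its expected cost is at most $2$.

A deterministic algorithm that does not match the first wave before time $1/\sqrt k$ pays $\sqrt k$ for waiting. If it does match it and the second wave comes, then each of its $k$ groups costs $1$. Its expected cost is again at least $\sqrt k$. The claim follows from Yao's principle. ∎

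**Theorem 2.** *For the sum-of-pairs cost, there is a uniform metric with at most $k$ points on which every deterministic algorithm has ratio $\Omega(\sqrt k)$. There is also one on which every randomized algorithm has ratio $\Omega(\log k)$.*

*Proof.* Take $R+1$ points at mutual distance $1/k$, where $1\le R<k$. A group that uses more than one point costs at least $1/2$. Start with one request at each of $R$ points, and continue in rounds of length $1/k$. In each round, $k-1$ requests arrive at some point $v$ at the start, and one more arrives at $v$ at the end. After the last round, $k-R$ requests complete the input.

Consider the algorithm's numbers of open requests at the points, each reduced modulo $k$. Before a round, their sum is either $R$, in which case one of them is zero, or at least $R+k$. In both cases, some choice of $v$ makes the sum at least $k$. The algorithm must then form a group on several points or keep $k$ requests open for the whole round. It pays at least $1/2$.

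An offline solution keeps $R$ requests on distinct points. It matches the $k-1$ newcomers at once, with the request at $v$ if there is one. Otherwise it uses the request whose point is needed furthest in the future, at cost below $1$. This is paging with $R$ slots and $R+1$ pages, plus a time cost of at most $R/k$ per round. The final group has bounded cost, which is negligible over many rounds.

Against a deterministic algorithm, let $R=\lfloor\sqrt k\rfloor$ and always choose a costly $v$. The offline cost is at most $1/R+R/k$ per round, amortized.

Against a randomized algorithm, let $R=\lfloor k^{1/3}\rfloor$ and choose $v$ uniformly. The algorithm pays $\Omega(1/R)$ per round in expectation. By the coupon collector bound, the offline solution pays $O(1/(R\log(R+1))+R/k)$. ∎

## 5 The Residue Game

For $x\in\mathbb Z_k$, let $[x]$ be its representative in $\{0,\dots,k-1\}$ and $\langle x\rangle$ its representative in $(-k/2,k/2]$. Put $|x|=|\langle x\rangle|$. For a quantity that changes over time, $\mathrm{Var}$ denotes its total variation. For quantities in $\mathbb Z_k$, variation is measured with $|\cdot|$.

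A *$\sigma$-HST* is a rooted tree in which edges at the same depth have the same weight, and weights fall by a factor $\sigma$ from one depth to the next. We always have $\sigma\ge6$, and leaves may lie at different depths. Let $T_u$ be the subtree of a node $u$. We name an edge by its lower endpoint $u$ and denote its weight by $w_u$. A sum $\sum_c$ ranges over the children of the node under discussion.

**Definition 1.** An *input* of the residue game specifies values $r_u(t)\in\mathbb Z_k$ that are zero at internal nodes and change finitely often. A *schedule* specifies values $s_u(t)\in\mathbb Z_k$, with $s_u=0$ at the root. All values are initially zero. The *residue* at $u$ is
$$q_u=\Big[r_u+\sum_c s_c-s_u\Big].$$
The cost of the schedule is its *movement* $\sum_u w_u\mathrm{Var}(s_u)$ plus its *holding cost* $\int\sum_u q_u\,dt$.

One should think of $s_u$ as the net number of requests sent out of $T_u$. The game does not require these requests to exist. If $R_u$ and $Q_u$ are the sums of the inputs and of the residues in $T_u$, then
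$$Q_u\equiv R_u-s_u \pmod k. \tag{1}$$

**Theorem 3.** *Let $T$ be a $\sigma$-HST with $\sigma\ge6$, height $h\ge1$ and $N$ nodes, and put $L=h+\log(Nk)$. There is a randomized online strategy for the residue game whose expected cost, on every input, is at most $O(L^{10})$ times the cost of any schedule.*

We prove this in Section 6 and Appendix A. The reductions below use it together with a standard embedding [15, 16].

**Lemma 1.** *Let $\sigma=4\lceil\log k\rceil+9$. There is a random $\sigma$-HST with leaf set $V$ and height $O(1+\log\Delta)$ such that $d_T\ge d$ and $\mathbb E\,\mathrm{diam}_T(S)\le O(\Lambda^3)\,\mathrm{diam}(S)$ for every $S\subseteq V$.*

*Proof.* Put $D_j=\mathrm{diam}(V)\sigma^{-j}$. For each $j\ge1$, draw a radius uniformly from $[D_j/4,D_j/2]$ and a random order of $V$. Assign each point to the first point within that radius.

The $i$-th closest point to $S$ is the first to reach $S$ only if it precedes the $i-1$ closer ones. It then splits $S$ only if the radius lies in an interval of length $\mathrm{diam}(S)$. So $S$ is split with probability $O(\log n)\,\mathrm{diam}(S)/D_j$.

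The nodes at depth $j$ are the parts of the common refinement of the first $j$ partitions, and their edges have weight $D_{j-1}$. Stop when $D_j$ is below the smallest distance. Two points first separated at depth $j$ satisfy $d\le D_{j-1}\le d_T\le4D_{j-1}$. Summing over $j$ proves the claim. ∎

For this tree, $L=O(\Lambda)$.

### 5.1 Reduction for the Sum of Pairs

**Theorem 4.** *On every known finite metric, $k$-MPMD with the sum-of-pairs cost has a randomized $O(\log^{14}(nk\Delta))$-competitive algorithm.*

*Proof.* Draw the tree of Lemma 1 and multiply its weights by $k$. Let $r_v$ count the arrivals at $v$.

*A cheap schedule.* Whenever $\mathcal{OPT}$ forms a group, send its members to the member location with the smallest total distance to the others. This total is at most $2/k$ times the sum of all pairwise distances. The net flows form a schedule whose holding cost is at most the time cost of $\mathcal{OPT}$. Its expected cost is $O(\Lambda^3)\mathcal{OPT}$. Theorem 3 therefore gives an online schedule $s$ of expected cost $O(\Lambda^{13})\mathcal{OPT}$.

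For each internal node $z$, fix a leaf below it and subtract $q_z$ from $s$ along the path to that leaf. This puts all residues at leaves without increasing the holding cost. Since $\mathrm{Var}(q_z)\le\mathrm{Var}(s_z)+\sum_c\mathrm{Var}(s_c)$ in $\mathbb Z_k$, the movement grows by a constant factor.

*Matching the requests.* The algorithm keeps each open request at a leaf, initially its own location. It matches $k$ requests as soon as they share a leaf. By the triangle inequality and the scaling, the space cost is at most the total distance that requests travel.

Let $x_u$ be the number of open requests in $T_u$ minus $Q_u$. By (1), arrivals and matches do not change $x_u$ modulo $k$.

As long as some node has two children with positive $x$, take a deepest such node and two such children $c,c'$, with $x_c\le x_{c'}$. Below $c$, every node has at most one positive child. Following positive children therefore leads to a leaf $v$ with $x_c\le x_v<k$. The same holds for $c'$ and a leaf $v'$. Move $j=\min(x_c,k-x_{c'})$ requests from $v$ to $v'$.

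To bound the travel, let $\varphi(x)=x\log(k/x)$ with $\varphi(0)=0$. Put $\psi(x)=\varphi(x)+\varphi(k-x)$ and $\Phi=\sum_uw_u\psi([x_u])$. The function $\psi$ vanishes at $0$ and $k$, and one unit changes it by at most $\log k+2$. The function $\varphi$ is concave and satisfies
$$\varphi(a)+\varphi(b)-\varphi(a+b)\ge a\qquad\text{for }0<a\le b.$$
If $j=x_c$, apply this inequality to $(x_c,x_{c'})$. Otherwise apply it to $(k-x_{c'},k-x_c)$. By concavity, the other summand of $\psi$ contributes no increase. Hence the terms of $c$ and $c'$ together drop by at least $jw_c$.

The terms below them rise by at most $2jw_c(\log k+2)/(\sigma-1)\le jw_c/2$. The requests travel at most $4jw_c$, which is at most eight times the drop in $\Phi$. Only changes of $s$ can raise $\Phi$. So the procedure terminates, and the total travel is $O(\log k)$ times the movement of $s$.

When the procedure stops, following positive children shows that $x<k$ at the root. There $x\equiv0$, so $x\le0$. Thus the time cost is at most the holding cost of $s$. In particular, all requests are matched almost surely. ∎

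### 5.2 Reduction for the Diameter

Under the diameter cost, sending a request up an edge is cheap, because $k$ requests share the cost of their group. Undoing such a move is expensive. We send all requests up at regular times and let the residue game make the corrections.

**Theorem 5.** *On every known finite metric, $k$-MPMD with the diameter cost has a randomized $O(\sqrt k\log^{13}(nk\Delta))$-competitive algorithm.*

*Proof.* Draw the tree of Lemma 1, and let $r_v$ count the arrivals at $v$. Edge $u$ *ticks* at the times $\theta+\mathbb Z\cdot w_u/\sqrt k$, where $\theta$ is uniform over the longest period. As $\sigma$ is an integer, a tick of an edge is a tick of all lower edges. Let $t_u$ be the last tick of $u$ up to time $t$, and put $B_u(t)=R_u(t_u)$, with $B=0$ at the root.

Define a new input $r'_u=r_u+\sum_cB_c-B_u$. A schedule $y$ has the same residues on $r'$ as $B+y$ has on $r$.

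The input $r'$ may be nonzero at internal nodes, but Theorem 3 still applies. Attach a new leaf to each internal node $u$ and let it carry $r'_u$. A schedule $y$ extends to the new edge by the value $y_u-\sum_cy_c$. This preserves the holding cost and multiplies the movement by $O(1)$. Conversely, forgetting the new edges only merges residues.

*A cheap schedule.* Let $P_u^*(t)$ count the requests in $T_u$ that are open under $\mathcal{OPT}$. Let $O_u(t)$ count those that it has matched in groups not contained in $T_u$. Set $y^*_u(t)=-P^*_u(t_u)$, so that $B_u+y_u^*\equiv O_u(t_u)$.

The variation of $y_u^*$ is at most twice the sum of $P_u^*$ over the ticks of $u$. In expectation over $\theta$, the movement of $y^*$ is thus at most $2h\sqrt k$ times the time cost of $\mathcal{OPT}$.

The schedule $B+y^*$ describes the following process. Once $\mathcal{OPT}$ has matched a request, the request climbs to the lowest common ancestor of its group, crossing each edge at that edge's next tick. All $k$ members arrive together and are removed. A group $S$ incurs extra waiting of at most $\sqrt k\,\mathrm{diam}_T(S)$ in total.

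Hence $y^*$ has expected cost $O(\sqrt k\Lambda^3)\mathcal{OPT}$ on $r'$. Theorem 3 gives an online schedule $y$ of expected cost $O(\sqrt k\Lambda^{13})\mathcal{OPT}$. Put $s=B+y$.

*Matching the requests.* Open requests now sit at arbitrary nodes and move only upward. Define $x_u$ as in Theorem 4. After each event, process the nodes from the bottom up. At $u$, first match $k$ requests as long as this is possible. Then, if $u$ is not the root and $x_u>0$, move $x_u$ requests to the parent.

The children of $u$ already have $x\le0$, so these requests are present at $u$, and $x_u<k$. At the root we again get $x\le0$. The time cost is therefore at most the holding cost of $y$.

A move across $u$ lowers $[x_u]$ by the number of requests moved. A change of $s_u$ by $z$ raises $[x_u]$ by at most $[z]$. A group matched at an internal node with child edges of weight $w$ costs at most $4w$, and each of its $k$ members has traveled at least $w$. The space cost is thus at most
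$$4\sum_uw_u\sum_{\text{changes }z\text{ of }s_u}\frac{[z]}k .$$
Now $s_u=O_u(t_u)+y_u-y_u^*$. The function $[z]/k$ is subadditive and at most $|z|$, and $O_u$ is nondecreasing. So the double sum is at most $\sum_uw_uO_u(\infty)/k$ plus the movements of $y$ and $y^*$. The first term is at most the total tree diameter of the groups of $\mathcal{OPT}$. ∎

## 6 An Algorithm for the Residue Game

The algorithm has two parts. It first places a *center* on each edge, which is a lazily updated quantile of the offline schedule's value there. The centers leave some nodes short of requests. Each such node then borrows from its descendants, along random paths that imitate a hidden flow. The quantile level decreases with depth, which leaves the lenders enough slack to absorb the sampling error.

We use the parameters
$$\eta=\frac1{4h},\qquad \delta_u=\frac12-\eta\cdot\mathrm{depth}(u),\qquad \varepsilon=\frac1{1000h^2},\qquad \gamma=\frac{\varepsilon}{10^5L^6},$$
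as well as $D=N+L$ and $\xi=(\varepsilon/D)^{2h+1}/8$. Note that $\delta_u\in[1/4,1/2]$. Lemmas 2 and 3 are proved in the appendix.

### 6.1 A Known Input Distribution

**Lemma 2.** *Suppose that for every finitely supported distribution on pairs $(r,s^*)$ of an input and a schedule of finite cost, some online strategy that sees only $r$ has expected cost at most $C\cdot\mathbb E\,\mathrm{cost}(s^*)$. Then one randomized strategy has expected cost at most $3C\cdot\mathrm{cost}(s^*)$ for every pair.*

Fix such a distribution. Changes occur at only finitely many times, which we treat as steps. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the input up to time $t$. Let $M$ be the expected movement of $s^*$, and let $q^*$ denote its residues. Put
$$H_u=\mathbb E_t\sum_{z\in T_u}q_z^*.$$

A quantity that depends on $s^*$ is *hidden*. The algorithm cannot see it, but it can follow its conditional expectation.

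**Lemma 3.** *Let $Z(t)\in[0,k]$ be hidden and initially zero, and let $p=\mathbb E_tZ(t)$. One can maintain online a value $\hat p\ge0$ with*
$$(1-\varepsilon)p-\xi\le\hat p\le p\qquad\text{and}\qquad\mathbb E\,\mathrm{Var}(\hat p)\le O(L^2/\varepsilon)\,\mathbb E\,\mathrm{Var}(Z).$$

### 6.2 Centers

For a non-root node $u$, define the loss
$$\ell_u(x)=\min\{(1-\delta_u)[x],\ \delta_u[-x]\}.$$
The center $\mu_u\in\mathbb Z_k$ starts at zero. At every step, replace $\mu_u$ by $\mu'$ as long as some $\mu'\ne\mu_u$ satisfies
$$\mathbb E_t\ell_u(s_u^*-\mu')\le\mathbb E_t\ell_u(s_u^*-\mu_u)-\varepsilon|\mu'-\mu_u|.$$
At the root, $\mu=0$. Define the visible *balance* $a_u$ and the hidden *surplus* $\zeta_u$ by
$$a_u=\Big\langle r_u+\sum_c\mu_c-\mu_u\Big\rangle,\qquad \zeta_u=\langle s_u^*-\mu_u\rangle.$$
A slightly negative balance corresponds to a nearly full lobby. A positive surplus means that $s^*$ has taken more requests out of $T_u$ than the center has.

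### 6.3 Hidden Routes

For $x\in\mathbb Z_k$, let
$$\mathrm{pos}(x)=\max\{0,\min\{\langle x\rangle,\lfloor k/2\rfloor-\langle x\rangle\}\}.$$
This function is $1$-Lipschitz on $\mathbb Z_k$, and it equals $\langle x\rangle^+$ when $|x|\le k/8$. Give every node $e_u=\mathrm{pos}(\zeta_u)$ *ports*. Give every internal node $b_u=\mathrm{pos}(-a_u)$ *sources*.

At each internal node $u$, pair as many of its ports and sources as possible with distinct ports of its children. A source is paired only if all ports of $u$ are. When one port or source appears or disappears, these conditions can be restored by changing $O(1)$ pairs, and we restore them in this way.

Each paired source starts a *route*, which follows the pairs downward. It *ends at $z$* when it reaches a port of a leaf $z$ or an unpaired port of an internal node $z$. In the latter case we append a dummy edge, whose weight is that of the child edges of $z$. Distinct routes use distinct ports.

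Fix $\lambda\in[1,2)$, to be chosen in Lemma 6. Consider the routes that start at one node $u$, their *origin*. If $f\ge1$ of them use an edge $c$, the *size* of $c$ is the number $\omega(c)\in\{\lambda2^i:i\in\mathbb Z\}$ with $\omega(c)\le f<2\omega(c)$. A route with edges $c_1,c_2,\dots$ has the *complete word*
$$\omega(c_1),\ c_1,\ \omega(c_2),\ c_2,\ \dots$$
Sizes do not increase along a route.

A *word* is a prefix of a possible complete word, and words of different origins count as different. A word $\alpha$ has at most $2h$ letters. Its number $\deg\alpha$ of one-letter extensions is at most $D$, and at most $L$ if the next letter is a size.

Let $Z_\alpha$ count the routes whose word begins with $\alpha$. Put $p_\alpha=\mathbb E_tZ_\alpha$, and maintain $\hat p_\alpha$ by Lemma 3. For each one-letter extension $\beta$ of $\alpha$, set
$$g_\beta=\big(\hat p_\beta-\varepsilon\hat p_\alpha/\deg\alpha\big)^+.$$
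Let $\pi(\beta\mid\alpha)$ be the distribution proportional to $g_\beta$. A word is *live* if its origin has $\hat p_\varnothing\ge1/8$ and all its nonempty prefixes have $g>0$. Lemma 7 shows that $\pi(\cdot\mid\alpha)$ is well defined for live incomplete words.

### 6.4 Borrowing in Blocks

**Algorithm 1.** At every step, update the centers and the values $\hat p_\alpha$. Then do the following at each internal node $u$.

1. If $u$ has a *batch* with recorded values $b^0,\hat p^0$, and $|b_u-b^0|+|\hat p_\varnothing-\hat p^0|>\varepsilon b^0$, discard the batch.
2. If $u$ has no batch, $b_u\ge1$ and $\hat p_\varnothing\ge(\delta_u-6\varepsilon)b_u$, start a batch and record $b^0=b_u$ and $\hat p^0=\hat p_\varnothing$. The batch consists of equal *blocks* of mass $\gamma\lambda2^i\in[2\gamma b^0,4\gamma b^0)$. Their total mass lies in $[(1+\varepsilon)b^0,(1+2\varepsilon)b^0]$.
3. Each block of the batch starts with the empty word. It draws a size $\omega$ from $\pi$ and splits into blocks of mass $\gamma\omega$. Each of these independently draws an edge from $\pi$. This is repeated until all words are complete.

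A live word occurs with positive conditional probability. Its sizes are therefore nonincreasing and at most $b_u\le2b^0$, so all splits are exact.

The draws in Step 3 persist over time. Every potential block of a batch, identified by its word and its position in the splitting hierarchy, holds its own independent choice. When $\pi(\cdot\mid\alpha)$ changes, that choice is updated by a maximal coupling. When $\alpha$ becomes live, it is drawn afresh. At any fixed time, the choices are thus independent and have the laws $\pi$.

Each final block carries its mass from the node where it ends up to its origin. The *load* of $z$ is the total mass of the blocks that end at $z$. Let $\nu_z$ be the mass of the batch of $z$ minus the load of $z$. Then $\sum_z\nu_z=0$, and the mass carried across an edge $u$ is $-\sum_{z\in T_u}\nu_z$. We call the weighted variation of these edge masses the *fractional movement*.

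### 6.5 Rounding

We use the following result of [9, Section 5.2]. On a $\sigma$-HST with $\sigma>5$, let vectors $x^t\in[0,1]^{\text{leaves}}$ with a common integer sum arrive online, with $x^0$ integral. Then one can maintain online a random set of leaves, of exactly that cardinality and with marginals $x^t$. Its expected transportation cost is $O(1)$ times that of the vectors.

Below each node $z$, attach a path down to depth $h$ and give its end $2Nk$ leaves. Fill these leaves from left to right with mass $Nk+\nu_z$. A change of $\nu_z$ is bounded by the changes on the edges incident to $z$, so the new edges increase the fractional movement by a constant factor.

Rounding gives integers $\bar\nu_z\in\{\lfloor\nu_z\rfloor,\lceil\nu_z\rceil\}$ with sum zero. The algorithm plays
$$s_u=\mu_u-\sum_{z\in T_u}\bar\nu_z .$$
Its residue at $z$ is $[a_z+\bar\nu_z]$.

## 7 Discussion

For constant $k$, the sum of pairs and the diameter differ by a constant factor. For large $k$, their randomized ratios separate. Up to factors polylogarithmic in $nk\Delta$, the first is constant and the second is $\sqrt k$ in the worst case.

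We have not optimized the exponents. It remains open whether the dependence on $\Delta$ can be removed and whether the algorithms can be made efficient. For deterministic algorithms and the sum of pairs, a gap remains between Theorem 2 and the bound of [3]. Our theorems also do not cover general $H$-metrics. The cost of a minimum spanning tree of the group is a natural next case.

## References

[1] D. Melnyk, Y. Wang, R. Wattenhofer. Online $k$-way matching with delays and the $H$-metric. arXiv:2109.06640.

[2] N. Kakimura, T. Nakayoshi. Deterministic primal-dual algorithms for online $k$-way matching with delays. arXiv:2310.18071.

[3] S. Ahmadian, S. Chawla, R. Kumar, M. Purohit, S. Zhang. A general framework for matching with delays. arXiv:2610.21285.

[4] Y. Emek, S. Kutten, R. Wattenhofer. Online matching: haste makes waste! STOC 2016.

[5] Y. Azar, A. Chiplunkar, H. Kaplan. Polylogarithmic bounds on the competitiveness of min-cost perfect matching with delays. SODA 2017.

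[6] I. Ashlagi et al. Min-cost bipartite perfect matching with delays. APPROX 2017.

[7] A. Coté, A. Meyerson, L. Poplawski. Randomized $k$-server on hierarchical binary trees. STOC 2008.

[8] N. Bansal, C. Coester. Online metric allocation. arXiv:2111.15169.

[9] N. Bansal, N. Buchbinder, A. Mądry, J. Naor. A polylogarithmic-competitive algorithm for the $k$-server problem. J. ACM, 2015. arXiv:1110.1580.

[10] S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee, A. Mądry. $k$-server via multiscale entropic regularization. STOC 2018.

[11] T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616.

[12] A competitive algorithm for generalized $k$-server. arXiv:2612.40044.

[13] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. Commun. ACM, 1985.

[14] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. J. Algorithms, 1991.

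[15] G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.

[16] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci., 2004.

## Appendix A: Competitiveness Analysis

### A.1 Minimax and Tracking

*Proof of Lemma 2.* Postpone every change of the online schedule to the next multiple of $w_{\min}/k$. A postponed change on one edge affects two residues for at most that long. The total cost therefore grows by a factor of at most $3$.

A deterministic strategy on this grid maps input histories to a finite set of states. These strategies form a compact product space. The cost on a fixed input is lower semicontinuous, because it is a sum of nonnegative functions of finitely many coordinates each.

Fix finitely many pairs and $\theta>0$. The *excess* of a strategy on a pair is its cost minus $3C\,\mathrm{cost}(s^*)$. We claim that some finite mixture of grid strategies has excess below $\theta$ on all these pairs. Otherwise, a separating hyperplane gives a distribution on the pairs under which every finite excess vector has mean at least $\theta$. Excesses are bounded below, so a small perturbation gives a distribution of full support under which every grid strategy has mean excess at least $\theta/2$. This contradicts the hypothesis.

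For each pair and each $\theta>0$, the Radon probability measures on strategies with expected excess at most $\theta$ form a weak-$*$ compact set. These sets have the finite intersection property. A measure in their intersection is the required strategy. ∎

*Proof of Lemma 3.* Keep a reference value $x$, initially zero. Reset it to $p$ whenever $|p-x|>\frac\varepsilon4(x+\xi)$. Output $\hat p=(x-\frac\varepsilon4(x+\xi))^+$. Then
$$0\le p-\hat p\le\tfrac\varepsilon2(x+\xi)\le\varepsilon(p+\xi),$$
and $\mathrm{Var}(\hat p)\le\mathrm{Var}(x)$.

Consider the potential
$$\Psi(Z,x)=(Z+\xi)\ln\frac{Z+\xi}{x+\xi}-Z+x,$$
which is nonnegative and initially zero. Its Lipschitz constant in $Z$ is at most $\ln(1+k/\xi)=O(L^2)$. A reset lowers its conditional expectation by exactly
$$\Psi(p,x)\ge\frac{(p-x)^2}{2(\max\{p,x\}+\xi)}\ge\frac{\varepsilon}{10}|p-x|.$$
Summing over the steps proves the bound. ∎

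### A.2 Centers and Routes

Put $X_u=|\zeta_u|+\sum_c|\zeta_c|+q_u^*$. We say that $u$ is *noisy* if $X_u>k/8$, which is a hidden event. We say that $u$ is *calm* if $H_u\le\varepsilon k/80$, which is visible. By the definitions,
$$\zeta_u+q_u^*\equiv a_u+\sum_c\zeta_c\pmod k. \tag{2}$$
Hence $|a_u|\le X_u$. If $u$ is not noisy, then (2) holds over the integers.

**Lemma 4.** *The centers have expected movement at most $M/\varepsilon$. At all times, $|a_u|\le10H_u$ and $\mathbb P_t(u\text{ noisy})\le80H_u/k$. If $u$ is calm, then*
$$\mathbb P_t(\zeta_u>0)\le\delta_u+3\varepsilon,\qquad \mathbb P_t(\zeta_u\ge0)\ge\delta_u-3\varepsilon.$$

*Proof.* The loss is $1$-Lipschitz and satisfies $|x|/4\le\ell_u(x)\le|x|$. A move of $s_u^*$ raises $\ell_u(s_u^*-\mu_u)$ by at most its length. A move of $\mu_u$ lowers the conditional expectation by at least $\varepsilon$ times its length. This proves the first claim.

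By (1), $\mathbb E_t|s_u^*-R_u|\le H_u$. Since the center does not move to $R_u$,
$$\tfrac14\mathbb E_t|\zeta_u|\le H_u+\varepsilon|\mu_u-R_u|\le H_u+\varepsilon(\mathbb E_t|\zeta_u|+H_u).$$
Thus $\mathbb E_t|\zeta_u|\le5H_u$, which also holds at the root, where $\zeta_u=0$. It follows that $\mathbb E_tX_u\le10H_u$. This bounds $|a_u|$, and Markov's inequality bounds the probability of noise.

A calm node is noisy with probability at most $\varepsilon$. If $u$ is the root or $k<8$, then $\zeta_u=0$ without noise, and the last claim is immediate.

Otherwise, $|\zeta_u|+1\le k/4$ without noise. In that case, raising $\mu_u$ by one changes the loss by $\delta_u-\mathbf 1[\zeta_u>0]$, and lowering it by one changes the loss by $\mathbf 1[\zeta_u\ge0]-\delta_u$. With noise, these expressions are off by at most $2$. Neither move lowers the expected loss by $\varepsilon$, which gives the two inequalities. ∎

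**Lemma 5.** *Suppose that $z$ is not noisy.*

1. *At most $a_z^+$ routes end at $z$, and none do unless $\zeta_z>0$.*
2. *If $a_z<0$ and $\zeta_z\ge0$, then $z$ is internal and $b_z=-a_z$ routes start at $z$.*

*Proof.* At most $(e_z-\sum_ce_c)^+$ routes end at $z$. This is zero unless $\zeta_z>0$. If $\zeta_z>0$, then (2) gives $e_z-\sum_ce_c\le\zeta_z-\sum_c\zeta_c\le a_z$.

In the second case, (2) gives $\sum_ce_c\ge\sum_c\zeta_c\ge e_z-a_z>0$. So $z$ has children, and all its sources are paired. ∎

For a nonempty word $\alpha$, let $w_\alpha$ be the edge weight $\lceil|\alpha|/2\rceil$ levels below its origin. Let $w_\varnothing$ be the weight of the origin's child edges.

**Lemma 6.** *For some $\lambda$, we have $\mathbb E\sum_\alpha w_\alpha\mathrm{Var}(Z_\alpha)=O(M/\varepsilon)$, where the sum includes all origins.*

*Proof.* We have $\mathrm{Var}(e_u)\le\mathrm{Var}(s_u^*)+\mathrm{Var}(\mu_u)$. Inputs vanish at internal nodes, so $\mathrm{Var}(b_u)\le\mathrm{Var}(\mu_u)+\sum_c\mathrm{Var}(\mu_c)$. Give a unit change of $e_u$ the weight $w_u$, and a unit change of $b_u$ the weight of a child edge. By Lemma 4, the expected total weight of all unit changes is $O(M/\varepsilon)$.

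A unit change of weight $w$ alters $O(1)$ pairs. It therefore alters $O(1)$ routes, and only on edges of weight at most $w$. Since weights decrease geometrically, these routes contribute $O(w)$ to the sum.

The words of other routes change only through sizes. On $O(1)$ edges $c$ per level, the count of some origin changes from $f$ to $f'=f\pm O(1)$. At most $\min(f,f')$ unaltered routes of that origin use $c$.

Choose $\log\lambda$ uniformly in $[0,1)$. The routes do not depend on $\lambda$. If $\min(f,f')\ge1$, the size of $c$ changes with probability $O(1/\min(f,f'))$, and then each of these routes contributes $O(w_c)$. The expected contribution over all levels is again $O(w)$. Fix a value of $\lambda$ that is no worse than the average. ∎

**Lemma 7.** *Let $\alpha$ be live and incomplete, and let $\beta$ range over its one-letter extensions. Then $\sum_\beta g_\beta\ge(1-3\varepsilon)p_\alpha$, and every live $\beta$ has $p_\beta\ge\varepsilon p_\alpha/(2\deg\alpha)$.*

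*Proof.* If $g_\beta>0$, then $\hat p_\beta>\varepsilon\hat p_\alpha/\deg\alpha$. By induction, every live word has $\hat p_\alpha\ge(\varepsilon/D)^{|\alpha|}/8$. Hence $D\xi\le\varepsilon p_\alpha$.

Lemma 3 now gives $\hat p_\alpha\ge p_\alpha/2$, which proves the second claim. Since $\sum_\beta p_\beta=p_\alpha$, it also gives $\sum_\beta g_\beta\ge(1-\varepsilon)p_\alpha-D\xi-\varepsilon p_\alpha$. ∎

As $g_\beta\le p_\beta$, the transition probabilities telescope. For a live word $\alpha$ and any longer word $\beta$ that begins with $\alpha$,
$$\Pr[\text{mass at }\alpha\text{ reaches }\beta]\le(1-3\varepsilon)^{-2h}\frac{p_\beta}{p_\alpha}\le(1+12h\varepsilon)\frac{p_\beta}{p_\alpha}. \tag{3}$$
Here and below, $\Pr$ refers to the algorithm's coins on a fixed input. While a batch of $u$ exists, $p_\varnothing\ge\hat p_\varnothing\ge(\delta_u-7\varepsilon)b^0\ge b^0/8$. So the empty word is live, and the expected mass that reaches a word $\beta$ is at most
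$$\kappa_up_\beta,\qquad\text{where }\kappa_u=\frac{(1+2\varepsilon)(1+12h\varepsilon)}{\delta_u-7\varepsilon}\le5. \tag{4}$$

### A.3 Movement

**Lemma 8.** *The algorithm has expected movement $O(L^8)M$.*

*Proof.* By Lemma 4 and Section 6.5, it suffices to bound the fractional movement.

Starting and discarding a batch costs $O(b^0w_\varnothing)$. By the time it is discarded, $b_u$ and $\hat p_\varnothing$ have together varied by more than $\varepsilon b^0$. Every batch is discarded eventually, because $H_u=0$, and hence $b_u=0$, after the last step. The batches of $u$ therefore cost $O(w_\varnothing/\varepsilon)(\mathrm{Var}(b_u)+\mathrm{Var}(\hat p_\varnothing))$.

Now compare two consecutive steps within a batch, and mark the later values with primes. A portion of mass changes its path only if a block containing it changes its choice. Charge it to the first such block. The word $\alpha$ of this block is live at both steps.

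By (4), the expected mass at $\alpha$ in the earlier step is at most $5p_\alpha$. Each block there changes its choice, independently of its ancestors, with probability equal to the total variation distance of the two laws. By Lemma 7, this distance is at most $2\sum_\beta|g'_\beta-g_\beta|/p_\alpha$. Rerouting costs $O(w_\beta)$ per unit of mass. Finally,
$$\sum_\beta|g'_\beta-g_\beta|\le\sum_\beta|\hat p'_\beta-\hat p_\beta|+|\hat p'_\alpha-\hat p_\alpha|.$$
All reroutings together thus cost $O(\sum_\alpha w_\alpha\mathrm{Var}(\hat p_\alpha))$.

By Lemmas 3 and 6, this sum has expectation $O(L^2M/\varepsilon^2)$. The weighted variation of the $b_u$ was bounded in the proof of Lemma 6. The total is $O(L^2M/\varepsilon^3)=O(L^8)M$. ∎

### A.4 Holding Cost

The next lemma is the reason for using blocks. It charges a shortage to the probability of noise, regardless of how many routes are involved.

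**Lemma 9.** *If $z$ is calm, then*
$$\Pr[a_z+\nu_z<0]\le\frac{10h}{\gamma}\,\mathbb P_t(z\text{ noisy})+\frac{a_z^+}{k}.$$

*Proof.* Suppose first that $a_z<0$. By Lemmas 4 and 5, $z$ is internal, $b_z=-a_z$, and its empty word has $p_\varnothing\ge(\delta_z-4\varepsilon)b_z$. Hence $\hat p_\varnothing\ge(\delta_z-6\varepsilon)b_z$, so $z$ has a batch, whose mass is at least $b_z$. In every case, then, $a_z+\nu_z<0$ requires the load of $z$ to exceed $F=a_z^+$.

The blocks that end at $z$ come from its at most $h$ proper ancestors. For each origin, at most one complete word ending at $z$ has $Z_\beta>0$. If its last size is $\omega$, then $\omega\le Z_\beta<2\omega$. Call a complete word ending at $z$ *large* if $\omega>F$, and *small* otherwise.

*Large words.* By (4), the expected number of blocks with a given complete word $\beta$ is at most
$$\frac{5p_\beta}{\gamma\omega}\le\frac{10}{\gamma}\,\mathbb P_t(Z_\beta>0).$$
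If $\beta$ is large, then $Z_\beta>0$ implies that $z$ is noisy, by Lemma 5. For a fixed origin, these events are disjoint. So the probability that any block has a large word is at most the first term of the claim.

If $F=0$, there are no small words. For $F\ge1$, it remains to show that the *small load*, the mass of the blocks with small words, exceeds $F$ with probability at most $1/k$.

*The mean of the small load.* Let $Y$ be the sum of $Z_\beta$ over all small words. Always $Y\le2hF$. Without noise, $Y\le F\cdot\mathbf 1[\zeta_z>0]$ by Lemma 5. Lemma 4 therefore gives
$$\mathbb E_tY\le(\delta_z+3\varepsilon+2h\varepsilon)F.$$
Every proper ancestor $u$ has $\delta_z+\eta\le\delta_u\le1/2$. By (4), the expected small load is at most
$$\frac{\delta_z}{\delta_z+\eta}(1+70h\varepsilon)F\le(1-2\eta)(1+\eta)F\le(1-\eta)F.$$

*The influence of one block.* The *value* of a block is its expected contribution to the small load, given its current word $\alpha$. The small words that begin with $\alpha$ satisfy $\sum_\beta p_\beta\le2F\,\mathbb P_t(Z_\alpha>0)$. By (3), the value is at most
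$$\text{mass}\cdot\frac{4F\,\mathbb P_t(Z_\alpha>0)}{p_\alpha}.$$
There are three cases.

- If $\alpha$ ends with an edge of size $\omega$, the mass is $\gamma\omega$, and $Z_\alpha\ge\omega$ whenever $Z_\alpha>0$. The bound is at most $4\gamma F$.
- If $\alpha$ is empty, the mass is below $4\gamma b^0$ and $p_\alpha\ge b^0/8$. The bound is at most $128\gamma F$.
- When a block of either kind draws a size, Lemma 7 shows that the bound for its whole mass grows by a factor of at most $2L/\varepsilon$.

All values are therefore at most $\Gamma=256\gamma LF/\varepsilon$.

*Concentration.* Reveal the letters in $2h$ rounds, for all origins simultaneously. Let $W_j$ be the conditional expectation of the small load after round $j$. Given the earlier rounds, $W_j$ is a sum of independent terms in $[0,\Gamma]$ with mean $W_{j-1}$. If $W_{j-1}\le F$, Bernstein's inequality gives
$$\Pr\Big[W_j>W_{j-1}+\frac{\eta F}{2h}\Big]\le\exp\Big(-\frac{\eta^2F}{12h^2\Gamma}\Big)\le e^{-2L}\le\frac1{2hk}.$$
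Since $W_0\le(1-\eta)F$, the small load $W_{2h}$ exceeds $F$ with probability at most $1/k$. ∎

*Proof of Theorem 3.* If $z$ is not calm, its residue is below $k\le80H_z/\varepsilon$.

Suppose that $z$ is calm. Its batch has mass at most $2|a_z|$, so $\bar\nu_z\le2|a_z|$. Moreover, $a_z+\bar\nu_z<0$ implies $a_z+\nu_z<0$. The expected residue at $z$ is therefore at most
$$3|a_z|+k\Pr[a_z+\nu_z<0].$$
By Lemmas 4 and 9, this is $O(h/\gamma)H_z=O(L^9)H_z$.

Since $\sum_zH_z\le(h+1)\,\mathbb E_t\sum_zq_z^*$, the expected holding cost is $O(L^{10})$ times that of $s^*$. Together with Lemma 8, this establishes the hypothesis of Lemma 2 with $C=O(L^{10})$. ∎
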